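# Statistical Curvature and the Probability of Selecting the Better Fitted Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An information criterion is meant to select the fitted model with the smaller Kullback-Leibler information. We ask how large a probability of doing so can be guaranteed. We consider two nested smooth curved exponential families of fixed dimensions, under a bounded density condition. The observations are independent and identically distributed according to a member of the larger family, and the worst case is taken over a shrinking neighborhood of a point of the smaller family. We first show that AIC, and every criterion asymptotically equivalent to it, guarantees less than a coin toss does. We then show that the maximin probability is $1/2+c_k\bar\gamma/\sqrt n+o(1/\sqrt n)$, where $c_k$ is an explicit constant and $\bar\gamma$ is Efron's statistical curvature averaged over the $k$ added directions. If $\bar\gamma>0$, every procedure attaining this expansion agrees, with prior-averaged probability tending to one, with the sign of a single parametric bootstrap statistic. This statistic comes from the sixth of the six bootstrap corrections listed by Shibata(1995), the one which was discarded there.

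*Key Words and Phrases:* Kullback-Leibler Information, Information Criterion, Bootstrap, Statistical Curvature, Maximin Procedure

## 1 Introduction

The purpose of an information criterion is to find, among models fitted by maximum likelihood, the one closest to the truth. Let $\mathbf y=(y_1,\dots,y_n)$ be independent observations with density $g$, and let $\hat\theta_j$ be the maximum likelihood estimate under a model $M_j$. The closest fitted model in Kullback-Leibler information is the one with the largest target variable

$$T_j=n\int g(y)\log f(y,\hat\theta_j)\,d\mu(y).\tag{1.1}$$

Shibata(1995) draws attention to the randomness of $T_j$ and to the paradox of Shimizu(1978): if $g\in M_1\subset M_2$, the log likelihood ratio and $T_2-T_1$ have asymptotic correlation $-1$. In search of a remedy, he examines the six nontrivial ways of inserting a bootstrap sample $\mathbf y^*$ into a log likelihood ratio. Five of them give corrections $B_1,\dots,B_5$ asymptotically equivalent to that of TIC, and so leave the paradox in place. The sixth is

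$$B_6(M_j)=\mathrm E_*\log\frac{f(\mathbf y^*,\hat\theta_j(\mathbf y))}{f(\mathbf y,\hat\theta_j(\mathbf y))}.\tag{1.2}$$

It vanishes under his Assumption 3 and is set aside.

This raises a question. *With what probability can any procedure be guaranteed to select the model with the larger $T_j$?*

For nested normal linear models with known variance the answer is short. Let $x\sim N(h,I)$ be the standardized estimate of the $k$ added coefficients. Then

$$T_2-T_1=x^T(h-x/2).\tag{1.3}$$

If $h$ is drawn from $N(0,I)$, then $h-x/2$ is symmetric and independent of $x$. Every procedure is therefore right exactly half of the time on average, and none guarantees more than a coin toss. Regular models reduce locally to (1.3), so the question concerns the next order.

In this paper we answer it for independent and identically distributed observations from nested curved exponential families, under Assumption 1 below. The local maximin probability is

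$$\frac12+\frac{\Gamma((k+1)/2)}{\sqrt2\,\pi\,\Gamma(k/2)}\,\frac{\bar\gamma}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),\tag{1.4}$$

where $\bar\gamma$ is an average of the statistical curvature of Efron(1975). Draw $\mathbf y^*$ for both models from the fitted larger model, so that Shibata's Assumption 3 need no longer hold, and put

$$\Delta=B_6(M_1)-B_6(M_2).\tag{1.5}$$

When $\bar\gamma>0$, a procedure can attain (1.4) only if it selects according to the sign of $\Delta$, apart from an event of vanishing probability in the averaged sense of Theorem 3. The log maximum likelihood is not added to $B_6$. In contrast, for $k=1$ the probability guaranteed by AIC is eventually below $0.223$.

The closest earlier result is that of Lindsay and Li(1997). Following Efron and Hinkley(1978), they show that the inverse observed information is, to second order, the best estimate of the realized squared error of the maximum likelihood estimate. The idea that an ancillary statistic carries information about realized error is due to these authors. They do not treat the choice between models, and (1.4) requires an optimization over all procedures and all local parameter values.

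The difficulty of tracking a realized loss is also studied by Hall and Johnstone(1992) for smoothing and by Bates, Hastie and Tibshirani(2024) for cross-validation. Matsuda(2024) improves the corrected AIC as an estimate of such a loss. The event $T_2>T_1$ is a comparison in the sense of Pitman(1937), and $\Delta$ has the form of the statistic of Cox(1961). We will use a characterization of the normal prior due to Barnes, Dytso, Liu and Poor(2024). We know of no earlier determination of the maximin probability.

## 2 Selection by the Sixth Correction

Let the larger model $M_2$ be

$$f(y,\theta)=\exp\{\eta(\theta)^Tt(y)-\Lambda(\eta(\theta))\},\qquad \theta=(\lambda,\xi)\in\Theta\subset\mathbb R^{p_1}\times\mathbb R^k,$$

with $t(y)\in\mathbb R^d$, $p_1\ge0$ and $k\ge1$. The smaller model $M_1$ is given by $\xi=0$. The true density is $f(\cdot,\theta)$. Fix a point $\theta_0=(\lambda_0,0)$.

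**Assumption 1**

(i). $\Theta$ is compact and $\theta_0$ is an interior point. The map $\eta$ is smooth and one-to-one into the interior of the natural parameter space, and its derivative has rank $p_1+k$ at $\theta_0$.

(ii). For some $n_0$, the sum $t(y_1)+\dots+t(y_{n_0})$ has a Lebesgue density which is bounded uniformly over the natural parameters near $\eta(\theta_0)$.

Condition (ii) excludes lattice families. By a local change of parameter $(\lambda,\xi)\mapsto(\lambda+B(\lambda)\xi,\,C(\lambda)\xi)$, we may suppose that the Fisher information at $(\lambda,0)$ is $\mathrm{diag}(J_\lambda,I)$.

For a unit vector $u\in\mathbb R^k$, take the second derivative of $\log f(y,\theta)$ at $\theta_0$ in the direction $(0,u)$, and regress it on a constant and all the scores. The standard deviation $\gamma(u)$ of the residual is the statistical curvature in that direction. We denote by $\bar\gamma$ its average over the unit sphere.

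A *procedure* is a statistic $\psi\in[-1,1]$, and it selects $M_2$ with probability $(1+\psi)/2$. Put $\sigma=\operatorname{sign}(T_2-T_1)$ and

$$\Theta_n=\{\theta:|\theta-\theta_0|\le\delta_n\},\qquad \delta_n\to0,\quad \sqrt n\,\delta_n/\log n\to\infty.$$

Counting a tie as one half, the probability of correct selection guaranteed by $\psi$, and the maximin probability, are

$$C_n(\psi)=\inf_{\theta\in\Theta_n}\frac{1+\mathrm E_\theta\,\psi\sigma}{2},\qquad V_n=\sup_\psi C_n(\psi).$$

As usual in local minimax theory, $\psi$ may depend on $\theta_0$ and $\delta_n$.

We begin with two lemmas on the limit problem (1.3). Let $\varphi$ be the standard normal density in any dimension. Write $x=ru$ with $r=|x|$, and define

$$\sigma_0=\operatorname{sign}(u^Th-r/2)=\operatorname{sign}(|h|-|x-h|),\qquad A\psi(h)=\int\psi(x)\,\sigma_0\,\varphi(x-h)\,dx .$$

For bounded measurable $\psi$, the function $A\psi$ is continuous. The argument after (1.3) shows that

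$$\int A\psi(h)\,\varphi(h)\,dh=0.\tag{2.1}$$

**Lemma 1**

If $\psi$ is bounded and $A\psi\equiv0$, then $\psi=0$ almost everywhere.

**Proof**

Integrate $A\psi(h)$ against $\varphi(h-2m)$, where $m\in\mathbb R^k$. Under this prior, $x\sim N(2m,2I)$, and $h-x/2\sim N(m,I/2)$ is independent of $x$. The conditional mean of $\sigma_0$ is thus $\operatorname{erf}(u^Tm)$. Hence, for every $m$,

$$\int_{|u|=1}\operatorname{erf}(u^Tm)\,G(u,u^Tm)\,du=0,\qquad G(u,s)=\int_0^\infty\psi(ru)e^{rs-r^2/4}r^{k-1}dr .$$

Expand the entire function $\operatorname{erf}(s)G(u,s)$ as $\sum_j c_j(u)s^j$. The series converges uniformly in $u$, so $\int c_j(u)(u^Tm)^jdu=0$ for all $j$ and $m$. The powers $(u^Tm)^j$ span the homogeneous polynomials of degree $j$. Therefore $c_j$ is orthogonal to each spherical harmonic $Y$ of degree $l$ whenever $j\ge l$ and $j-l$ is even.

With $G_Y(s)=\int Y(u)G(u,s)du$, it follows that

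$$\operatorname{erf}(s)\{G_Y(s)-(-1)^lG_Y(-s)\}$$

is a polynomial. The error function has infinitely many complex zeros (Fettis, Caslin and Cramer(1973)), so this polynomial is zero. Now $G_Y(s)$ and $G_Y(-s)$ are Laplace transforms of functions supported on opposite half lines, so both vanish. Thus $\int Y(u)\psi(ru)du=0$ for every $Y$ and almost every $r$, which proves the lemma.

Let $\mathcal C$ be the space of continuous functions on $\mathbb R^k$ with a finite limit at infinity. The operator $A$ maps $\mathcal C$ into itself and preserves the limit. The next lemma shows that a gain which is positive on average can be spread over all values of $h$.

**Lemma 2**

For every $G\in\mathcal C$,

$$\sup_{\psi\in\mathcal C}\inf_h\{G(h)+A\psi(h)\}=\int G(h)\varphi(h)\,dh.$$

**Proof**

The functional $S(F)=\inf_{\psi\in\mathcal C}\sup_h(F+A\psi)$ is sublinear on $\mathcal C$, and it is finite by (2.1). By the Hahn-Banach theorem there is a linear functional $\Pi\le S$ with $\Pi(-G)=S(-G)$. Since $\Pi(F)\le\sup F$, it is a probability measure on $\mathbb R^k\cup\{\infty\}$. Since $S(\pm A\psi)\le0$, it annihilates every $A\psi$. It suffices to show that $\Pi=N(0,I)$.

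Let $\nu(dh)=e^{-|h|^2/2}\Pi(dh)$ on $\mathbb R^k$, and let $\nu_u$ be its image under $h\mapsto u^Th$. Taking $\psi$ of compact support, we find that, for almost every unit vector $u$,

$$\int\operatorname{sign}(s-y/2)\,e^{ys}\,\nu_u(ds)=0\quad\text{for almost every }y\in\mathbb R.$$

Barnes, Dytso, Liu and Poor(2024, Proposition 4 and Theorem 9) prove that $N(0,1)$ is the only probability measure $Q$ on the line such that $\int\operatorname{sign}(s-y/2)\varphi(y-s)Q(ds)=0$ for almost every $y$. Applied to the finite measure $e^{s^2/2}\nu_u(ds)$, this shows that $\nu_u$ is a multiple of $e^{-s^2}ds$. By the Cramér-Wold theorem $\nu$ is a multiple of $e^{-|h|^2}dh$, so the restriction of $\Pi$ to $\mathbb R^k$ is a multiple of $N(0,I)$. Finally, $\psi\equiv1$ and (2.1) give $\Pi\{\infty\}=0$.

We return to finite samples. Let $\tau(\theta)$ and $\Sigma(\theta)$ be the mean and covariance matrix of $t(y)$, and let $\bar t$ be its sample mean. Choose a smooth $d\times(d-p_1-k)$ matrix $U(\theta)$ with $U^T\dot\eta=0$ and $U^T\Sigma^{-1}U=I$. For $\bar t$ near $\tau(\theta_0)$, both maximum likelihood estimates are smooth functions of $\bar t$, and the likelihood equation reads

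$$\bar t=\tau(\hat\theta_2)+U(\hat\theta_2)\alpha .$$

Thus $\hat\theta_2=(\hat\lambda,\hat\xi)$ and $\alpha$ are local coordinates for $\bar t$, as in Amari(1985). With $\epsilon=n^{-1/2}$, put

$$\xi=\epsilon h,\quad\hat\xi=\epsilon x,\quad\hat\lambda=\lambda+\epsilon v,\quad\alpha=\epsilon a,\quad z=(v,\,x-h).$$

Let $H(a)$ be the Hessian of $-(Ua)^T\eta(\theta)$, with $U$ held fixed in the differentiation. The observed information per observation is the expected information plus $\epsilon H(a)$, both evaluated at $\hat\theta_2$.

At $\theta_0$, define $b(u)$ by $u^TH_{\xi\xi}(a)u=b(u)^Ta$. The residual of $t-\tau$ on the scores is $UU^T\Sigma^{-1}(t-\tau)$, and $U^T\Sigma^{-1}(t-\tau)$ has identity covariance. Hence

$$\gamma(u)=|b(u)|.$$

Below, $\varphi_\lambda$ is the density of $N(0,J_\lambda^{-1})$, and $L$ denotes a power of $\log n$ which may change from line to line.

**Lemma 3**

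Under Assumption 1, the following hold uniformly in $\theta\in\Theta_n$. For each $c>0$, with probability $1-O(n^{-2})$ the coordinates are defined and $|z|+|a|\le c\log n$. On the region $|h|,|z|,|a|\le\log n$, the density of $(v,x,a)$ is

$$\varphi_\lambda(v)\varphi(x-h)\varphi(a)\Big[1+\epsilon\big\{q_1(v,x,h)+q_2(a)-\tfrac12z^TH(a)z\big\}+O(\epsilon^2L)\Big],\tag{2.2}$$

and

$$\frac{T_2-T_1}{r}=u^Th-\frac r2+\epsilon\big\{\rho(v,u,r,h)+v^TH_{\lambda\xi}(a)u\big\}+O(\epsilon^2L),\tag{2.3}$$

$$\Delta=\frac{\epsilon r^2}{2}\big\{u^TH_{\xi\xi}(a)u+O(\epsilon L)\big\}.\tag{2.4}$$

Here $q_1$, $q_2$ and $\rho$ are polynomials. Their coefficients, like those of $H$, are evaluated at $(\lambda,0)$ and are smooth in $\lambda$.

**Proof**

The first assertion follows from the Chernoff bound for $\bar t-\tau(\theta)$, since the coordinates are Lipschitz functions of $\bar t$.

Let $K(\cdot,\cdot)$ be the Kullback-Leibler information for one observation. As an argument of $K$ or $\Sigma$, let $\bar t$ stand for the member of the full exponential family with that mean. Under (ii), the saddlepoint formula (Barndorff-Nielsen and Cox(1979)) gives the density of $\bar t$, uniformly near $\tau(\theta_0)$, as

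$$(n/2\pi)^{d/2}\{\det\Sigma(\bar t)\}^{-1/2}e^{-nK(\bar t,\theta)}\{1+O(1/n)\}.$$

The exponent splits exactly as

$$K(\bar t,\theta)=K(\bar t,\hat\theta_2)+K(\hat\theta_2,\theta)+(U\alpha)^T\{\eta(\hat\theta_2)-\eta(\theta)\},$$

where $U=U(\hat\theta_2)$. Multiplied by $n$, the three terms are as follows, with errors $O(\epsilon^2L)$.

- The first is $|a|^2/2$ plus $\epsilon$ times a cubic in $a$.
- The second is $(v^TJ_\lambda v+|x-h|^2)/2$ plus $\epsilon$ times a cubic in $(v,x,h)$.
- The third is $\epsilon z^TH(a)z/2$, because $U^T\dot\eta=0$ at $\hat\theta_2$.

The Jacobian of the coordinates, multiplied by $(\det\Sigma)^{-1/2}$, equals $(\det J_\lambda)^{1/2}$ at $(\hat\theta_2,\alpha)=((\lambda,0),0)$. Its first order variation is $\epsilon$ times a linear form in $(v,x,a)$. This proves (2.2).

Next write $\hat\theta_1=(\hat\lambda_1,0)$. The difference $\hat\lambda_1-\hat\lambda$ is a smooth function of $(\hat\lambda,\hat\xi,\alpha)$ which vanishes at $\hat\xi=0$. By the likelihood equation under $M_1$, its derivative in $\hat\xi$ there is $\{J_{\hat\lambda}+H_{\lambda\lambda}(\alpha)\}^{-1}H_{\lambda\xi}(\alpha)$. Hence, for a vector $q_3$ of quadratic forms,

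$$\hat\lambda_1-\hat\lambda=\epsilon^2\{J_\lambda^{-1}H_{\lambda\xi}(a)x+q_3(x)\}+O(\epsilon^3rL).\tag{2.5}$$

Put $F(\theta')=nK(\theta,\theta')$. Then

$$T_2-T_1=\{F(\hat\lambda,0)-F(\hat\lambda,\hat\xi)\}+\{F(\hat\lambda_1,0)-F(\hat\lambda,0)\}.$$

At $(\hat\lambda,s\hat\xi)$ with $0\le s\le1$, the gradient $\epsilon\,\partial_\xi F$ equals $sx-h$ plus $\epsilon$ times a quadratic in $(v,sx,h)$, up to $O(\epsilon^2L)$. Integration over $s$ shows that the first brace is $x^Th-r^2/2$ plus $\epsilon r$ times a polynomial in $(v,u,r,h)$, up to $O(\epsilon^2rL)$. For the second brace, combine (2.5) with $\epsilon\,\partial_\lambda F=J_\lambda v+O(\epsilon L)$. This gives (2.3).

Finally, (1.2) and (1.5) give

$$\Delta=n\{\bar t-\tau(\hat\theta_2)\}^T\{\eta(\hat\theta_2)-\eta(\hat\theta_1)\}.\tag{2.6}$$

Expanding $\eta(\hat\theta_1)$ at $\hat\theta_2$, and using $U^T\dot\eta=0$ and (2.5), we obtain (2.4).

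From now on we restrict integrals to the region of Lemma 3, and we extend normal integrals of polynomially bounded functions to the whole space. Either operation costs $O(n^{-2})$. Integrating a remainder $O(\epsilon^2L)$ over the region only changes $L$.

By (2.3), $\sigma\ne\sigma_0$ requires $|u^Th-r/2|\le\epsilon L$. By (2.2), this has probability $O(\epsilon L)$. Therefore, for bounded $\psi=\psi(x)$,

$$\mathrm E_\theta\,\psi\sigma=A\psi(h)+o(1)\quad\text{uniformly for }\theta\in\Theta_n,\ |h|\le\log n.\tag{2.7}$$

**Theorem 1**

Under Assumption 1, let $\psi_n$ select $M_2$ if and only if

$$\log f(\mathbf y,\hat\theta_2)-\log f(\mathbf y,\hat\theta_1)>\hat c_n,$$

where $\hat c_n\to c\in(0,\infty)$ in probability under $\theta_0$. Then $\limsup C_n(\psi_n)<1/2$. If $k=c=1$, then

$$\limsup C_n(\psi_n)\le\Phi(-1/\sqrt2)-\Phi(-3/\sqrt2)<0.223,$$

where $\Phi$ is the standard normal distribution function.

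**Proof**

Take $\theta=(\lambda_0,\epsilon h)$ with $h$ fixed. The log likelihood ratio is $r^2/2+o_p(1)$, and $\hat c_n\to c$ by contiguity. By (2.7), $\mathrm E_\theta\psi_n\sigma\to A\psi(h)$ with $\psi=\operatorname{sign}(r^2-2c)$. The continuous function $A\psi$ is not identically zero by Lemma 1, so by (2.1) it is negative somewhere.

For $k=c=1$, take $h=1/\sqrt2$. In the limit, $M_2$ is better when $0<x<\sqrt2$, and it is selected when $|x|>\sqrt2$. The selection is therefore correct only when $-\sqrt2<x<0$, and this event has the stated probability.

The theorem covers AIC and TIC, for which $c=k$. It also covers $B_1,\dots,B_5$ whenever Shibata's equivalence theorems apply.

For the second order we need to account for the displacement of the boundary in (2.3). Suppose that $F$ and $R$ are functions of a real variable, each bounded by $L$ and with Lipschitz constant at most $L$. Then

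$$\int F(s)\big[\operatorname{sign}\{s+\epsilon R(s)+O(\epsilon^2L)\}-\operatorname{sign}s\big]ds=2\epsilon F(0)R(0)+O(\epsilon^2L).\tag{2.8}$$

Indeed, the first sign equals $\operatorname{sign}\{s+\epsilon R(0)\}$ outside an interval of length $O(\epsilon^2L)$.

We next define a family of priors. Let $w$ be a smooth density supported in the ball of radius $1/2$ about the origin of $\mathbb R^{p_1}$, and put $w_n(\lambda)=\delta_n^{-p_1}w((\lambda-\lambda_0)/\delta_n)$. For a continuous function $\zeta$ of compact support, let $\Pi_n^\zeta$ be the prior under which $\lambda$ has density $w_n$ and, independently, $h$ has density proportional to $\varphi(h)\{1+\epsilon\zeta(h)\}$ on $|h|\le\log n$. For large $n$ it is supported in $\Theta_n$.

Let $\tilde{\mathrm E}$ be the expectation under which $\hat\lambda\sim w_n$, $x\sim N(0,2I)$ and $a\sim N(0,I)$ are independent. With $\omega\sim N(0,I/2)$, put

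$$W=\frac{r\,b(u)^Ta}{2\sqrt\pi},\qquad A^*\zeta(x)=\mathrm E\big[\zeta(x/2+\omega)\operatorname{sign}(u^T\omega)\big].$$

Since $\bar t$ is sufficient and $\sigma$ is a function of $(\bar t,\theta)$, any procedure may be replaced by its conditional mean given $\bar t$. We regard this as a function of $(\hat\lambda,x,a)$, set to zero outside the range of the coordinates.

**Lemma 4**

Under Assumption 1, there is a polynomially bounded function $R(x)$ such that, for each $\zeta$ and uniformly over all procedures $\psi$,

$$\int\mathrm E_\theta\,\psi\sigma\;d\Pi_n^\zeta=\epsilon\,\tilde{\mathrm E}\big[\psi\,\{W+R(x)+A^*\zeta(x)\}\big]+o(\epsilon).\tag{2.9}$$

**Proof**

Fix $(\lambda,v,x,a)$, which fixes $\psi$, and integrate first over $h$. With $\omega=h-x/2$, the product $\varphi(h)\varphi(x-h)$ is the $N(0,2I)$ density of $x$ times the $N(0,I/2)$ density of $\omega$. Also $\sigma_0=\operatorname{sign}(u^T\omega)$. The term of order one therefore vanishes exactly, for every $\lambda$. By (2.2), (2.3) and (2.8) with $s=u^T\omega$, the terms of order $\epsilon$ are the following.

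- The perturbation of the prior gives $A^*\zeta(x)$.
- The term $q_2(a)$ gives zero.
- The terms $q_1$ and $\rho$ give a polynomially bounded function $R_0(v,x)$, free of $a$.
- Since $z=(v,x/2-\omega)$, the part of $-z^TH(a)z/2$ which is odd in $\omega$ is $v^TH_{\lambda\xi}(a)\omega+x^TH_{\xi\xi}(a)\omega/2$. As $\mathrm E[\omega\operatorname{sign}(u^T\omega)]=u/\sqrt\pi$, it gives
$$\pi^{-1/2}\{v^TH_{\lambda\xi}(a)u+r\,u^TH_{\xi\xi}(a)u/2\}.$$
- The last term in the braces of (2.3) gives $2\pi^{-1/2}v^TH_{\lambda\xi}(a)u$.

The remainder is $O(\epsilon^2L)$, and the normalizing constant of the prior is $1+O(\epsilon)$.

Every surviving term now carries a factor $\epsilon$. We may thus replace $\varphi_\lambda$ and all coefficients by their values at $\lambda_0$, at a cost $O(\epsilon\delta_n)$. Change variables from $(\lambda,v)$ to $(\hat\lambda,v)$. Since

$$\int|w_n(\hat\lambda-\epsilon v)-w_n(\hat\lambda)|\,d\hat\lambda=O(\epsilon|v|/\delta_n),$$

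we may replace the weight by $w_n(\hat\lambda)$, at a cost $O(\epsilon^2/\delta_n)=o(\epsilon)$.

Now integrate over $v$, on which $\psi(\hat\lambda,x,a)$ does not depend. The terms $v^TH_{\lambda\xi}(a)u$ vanish, and (2.9) follows with $R(x)=\int R_0(v,x)\varphi_{\lambda_0}(v)dv$.

**Theorem 2**

Under Assumption 1,

$$\lim_{n\to\infty}\sqrt n\Big(V_n-\frac12\Big)=c_k\bar\gamma,\qquad c_k=\frac{\Gamma((k+1)/2)}{\sqrt2\,\pi\,\Gamma(k/2)}.$$

**Proof**

Under $\tilde{\mathrm E}$, the variables $r$, $u$ and $a$ are independent. We have $\tilde{\mathrm E}r=2\Gamma((k+1)/2)/\Gamma(k/2)$ and $\tilde{\mathrm E}|b(u)^Ta|=\sqrt{2/\pi}\,\bar\gamma$. Hence $\tilde{\mathrm E}|W|=2c_k\bar\gamma$, and we have to show that $(2V_n-1)/\epsilon\to\tilde{\mathrm E}|W|$.

We begin with the upper bound. For bounded $\psi(x)$,

$$\tilde{\mathrm E}[\psi A^*\zeta]=\int\zeta(h)A\psi(h)\varphi(h)\,dh.$$

If this vanishes for all $\zeta$, then $\psi=0$ almost everywhere by Lemma 1. The functions $A^*\zeta$ are therefore dense in $L^1(N(0,2I))$, and $\zeta$ can be chosen to make $\tilde{\mathrm E}|R+A^*\zeta|$ arbitrarily small. Since an infimum does not exceed a prior average, Lemma 4 gives

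$$\{2C_n(\psi)-1\}/\epsilon\le\tilde{\mathrm E}\,\psi W+o(1)\quad\text{uniformly in }\psi.\tag{2.10}$$

The right hand side is at most $\tilde{\mathrm E}|W|+o(1)$.

For the lower bound, let $\chi$ be a Lipschitz function with values in $[0,1]$ and compact support in $(0,\infty)$. Consider

$$\psi^0=\chi(r)\operatorname{sign}\{b(u)^Ta\}.$$

This and the other procedures below are set to zero when the coordinates are undefined. We claim that

$$\mathrm E_\theta\,\psi^0\sigma=\epsilon G(h)+o(\epsilon)\quad\text{uniformly in }\theta\in\Theta_n,\tag{2.11}$$

where, with all coefficients evaluated at $\lambda_0$,

$$G(h)=\int\psi^0\sigma_0\big\{q_2(a)-\tfrac12z^TH(a)z\big\}\varphi_{\lambda_0}(v)\varphi(x-h)\varphi(a)\,dv\,dx\,da .$$

The function $G$ is continuous and tends to zero at infinity.

If $|h|>\log n$, then $\psi^0\ne0$ has probability $O(n^{-2})$, so (2.11) holds. Let $|h|\le\log n$. Integrate $\psi^0\sigma_0$ against (2.2). The leading term and $q_1$ contribute zero because $\psi^0$ is odd in $a$. The other terms give $\epsilon G(h)+O(\epsilon\delta_n+\epsilon^2L)$.

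It remains to integrate $\psi^0(\sigma-\sigma_0)$. By (2.7)'s estimate of the probability of $\sigma\ne\sigma_0$, only the leading term of (2.2) matters here. Use polar coordinates, fix $(v,u,a)$, and apply (2.8) with $s=u^Th-r/2$. The weight $\chi(r)r^{k-1}\varphi(ru-h)$, extended by zero to $r\le0$, is Lipschitz. Up to $O(\epsilon^2L)$, the result is $\epsilon$ times a function of $(u,h)$ times

$$\operatorname{sign}\{b(u)^Ta\}\,\big\{\rho(v,u,2u^Th,h)+v^TH_{\lambda\xi}(a)u\big\}.$$

The first summand is odd in $a$ and the second is odd in $v$, so both integrate to zero. This proves (2.11).

The calculation for $q_2$ and $H$ in the proof of Lemma 4 shows that

$$\int G(h)\varphi(h)\,dh=\tilde{\mathrm E}\,\psi^0W=\tilde{\mathrm E}\,\chi(r)|W|.$$

Given $\kappa>0$, Lemma 2 therefore supplies $\psi^1\in\mathcal C$ such that

$$G(h)+A\psi^1(h)\ge\tilde{\mathrm E}\,\chi(r)|W|-\kappa\quad\text{for all }h.$$

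For this $\psi^1$, the relation (2.7) extends to all of $\Theta_n$. Indeed, suppose that $|h|>\log n$. Then $z$ and $nK(\theta,\hat\theta_2)$ are uniformly $O_p(1)$, while $nK(\theta,\hat\theta_1)$ is at least a constant times $|h|^2$. So $\sigma=1$ with probability tending to one, and both sides of (2.7) tend to $\psi^1(\infty)$.

For large $n$,

$$\psi_n=(1-\epsilon\sup|\psi^1|)\,\psi^0+\epsilon\,\psi^1(x)$$

is a procedure, and uniformly in $\Theta_n$,

$$\mathrm E_\theta\,\psi_n\sigma=\epsilon\{G(h)+A\psi^1(h)\}+o(\epsilon)\ge\epsilon\{\tilde{\mathrm E}\,\chi(r)|W|-\kappa\}+o(\epsilon).$$

Letting $\kappa\downarrow0$ and $\chi\uparrow1$ completes the proof.

If $M_2$ is a full exponential family, then $\bar\gamma=0$ and $V_n=1/2+o(n^{-1/2})$. Whatever the curvature, (2.10) also shows that a procedure based on $\hat\theta_2$ alone guarantees at most $1/2+o(n^{-1/2})$, since then $\tilde{\mathrm E}\,\psi W=0$. The next theorem identifies the statistic which has to be used.

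**Theorem 3**

Under Assumption 1, suppose that $\bar\gamma>0$. Any procedures $\psi_n$ with $C_n(\psi_n)=V_n+o(n^{-1/2})$ satisfy

$$\int\mathrm E_\theta\,|\psi_n-\operatorname{sign}\Delta|\;d\Pi_n^0\longrightarrow0,$$

where $\Pi_n^0$ is the prior with $\zeta=0$.

**Proof**

By Theorem 2 and (2.10),

$$\tilde{\mathrm E}\big[|W|(1-\psi_n\operatorname{sign}W)\big]\to0.$$

The function $\gamma(u)^2$ is a nonzero homogeneous polynomial, so it is positive for almost every $u$. Thus the distribution of $W$ has no atom at zero, and it does not depend on $n$. Consequently $\tilde{\mathrm E}(1-\psi_n\operatorname{sign}W)\to0$.

By (2.2) and the bound on translates of $w_n$, the marginal distribution of $(\hat\lambda,x,a)$ under $\Pi_n^0$ is within $o(1)$, in total variation, of the one defining $\tilde{\mathrm E}$. By (2.4), $\operatorname{sign}\Delta=\operatorname{sign}W\ne0$ with probability tending to one. Finally, where $\Delta\ne0$,

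$$|\psi_n-\operatorname{sign}\Delta|=1-\psi_n\operatorname{sign}\Delta.$$

This is linear in $\psi_n$, so its expectation is unaffected by the reduction to $\bar t$. The theorem follows.

**Example 1**

Let $y_i$ be bivariate normal with identity covariance and mean $\varrho(\cos\xi,\sin\xi)$, where $\varrho>0$ is known and $|\xi|\le\pi/2$. Let $M_1$ be $\xi=0$. Then $\bar\gamma=1/\varrho$, and

$$V_n=\frac12+\frac{c_1}{\varrho\sqrt n}+o(n^{-1/2}),\qquad c_1=(2\pi^3)^{-1/2}\approx0.127.$$

When $\hat\xi$ is interior, (2.6) becomes

$$\Delta=n\varrho\,(|\bar y|-\varrho)(1-\cos\hat\xi).$$

The sixth correction selects $M_2$ when $\bar y$ falls outside the circle, however small the estimated angle is.

This example also shows that the exceptional event in Theorem 3 cannot be dispensed with. At $\xi=0$ the model $M_1$ is almost surely better. But $\Delta>0$ almost surely on the half plane $\bar y_1>\varrho$, which has probability $1/2$, and also on a further set of positive probability. So the unmodified rule is slightly worse than a coin toss there. The term $\epsilon\psi^1$ in the proof of Theorem 2 compensates for effects of this kind.

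**Example 2**

Let $y_i$ be bivariate normal with unknown mean $\lambda$, unit variances and correlation $\xi$. Let $M_1$ be the model of independence. At $\xi=0$, the second derivative of the log density in $\xi$ is $1-|y-\lambda|^2$. It has variance $4$ and is uncorrelated with the scores, and the information for $\xi$ is $1$. Hence $\bar\gamma=2$ and

$$V_n=\frac12+\frac{2c_1}{\sqrt n}+o(n^{-1/2}).$$

If $s_1^2$ and $s_2^2$ are the sample variances, then $b(u)^Ta=\sqrt n(s_1^2+s_2^2-2)+o_p(1)$. In the sense of Theorem 3, a maximin procedure includes the correlation when $s_1^2+s_2^2>2$. To this order, the size of the sample correlation plays no part in the decision.

In conclusion, for the families considered here no estimate of Kullback-Leibler information, bootstrap or otherwise, guarantees more than a coin toss at first order. What can be gained at order $n^{-1/2}$ is determined by the curvature, and it is obtained through the failure of Shibata's Assumption 3 under parametric bootstrapping. This is not a recommendation to replace AIC by $\Delta$, because the probability of correct selection ignores the size of the loss when the selection is wrong. We have not treated lattice families, families which are not curved exponential, or more than two competing models. Whether (1.4) has a counterpart in those cases remains open.
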